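# Optimal Depth Reconstruction from Random Samples by Second-Order ℓ₁-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot measures the depth of a scene at $m$ random points and fills in the rest by minimizing an $\ell_1$-norm of second derivatives. Ma, Carlone, Ayaz, and Karaman found that this works well on piecewise planar scenes, but their 3D guarantees need samples along every edge, or along whole rows and columns. We ask: *how accurately can such a convex program reconstruct a 3D scene from scattered samples?* Our first contribution is a family of objectives that evaluate their penalty in $K$ rotated frames. Its limit is the Hessian–Schatten total variation. The second and main contribution is an error bound. For a continuous scene with $k$ well-shaped triangular faces and large $K$, the mean error away from the image border is at most $km^{-3/2}$ plus the noise level, up to logarithms. Without noise, creases are recovered to accuracy about $1/m$, although the samples are $m^{-1/2}$ apart. The third contribution is a set of lower bounds. No method has a smaller worst-case order than $km^{-3/2}$, and every linear method has error at least of order $\sqrt k/m$. Moreover, no norm of the Hessian yields exact recovery of all scenes.

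## I. Introduction

A small robot may be able to afford only a few range measurements per frame. Ma et al. [1] proposed to complete them by choosing the depth profile whose second differences have the smallest $\ell_1$-norm. On random samples they report errors 20–50% below those of linear interpolation.

Their geometric recovery results do not cover these experiments. In 3D, they prove exact recovery when all edges and their neighbors are sampled. They also give a posteriori bounds when full rows and columns are sampled. This leaves open whether $\ell_1$-minimization benefits from the small number of faces when the samples are placed blindly.

There is a reason for doubt. Random samples leave gaps of width $m^{-1/2}$, and within a gap it costs nothing to round off a convex crease. Rounding at this scale gives mean error $1/m$ per unit length of crease, which is also the error of interpolation.

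**Contribution.** We show that a suitable convex program does much better. A rounding that is convex in every direction must continue along the crease until it meets a sample. It is therefore confined to a long empty strip, and such strips have width about $1/m$.

Our first contribution, in Section IV, is a family of objectives that detect this. Its first member is the objective of [1].

The second, in Sections V-A and V-B, consists of pointwise and mean error bounds. One random sample set works for all scenes at once, and the program is told neither the faces nor their number.

The third, in Section V-C, consists of lower bounds. They show that the mean error is optimal up to logarithms and out of reach for linear methods.

Section VI discusses computation and Section VII lists the limitations. Proofs are in the appendices.

## II. Related Work

**Compressive sensing.** Recovery guarantees usually rely on Fourier or random linear measurements [2], [3], or on algebraic conditions that must be checked for each signal [4]. A point sample misses any small feature that does not contain it, so those measurement conditions fail here. Our bound has the form familiar from that theory: a sparsity term plus the noise and the model error.

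**Hessian regularization.** Functions with bounded Hessian go back to Demengel [5]. Schatten norms of the Hessian were proposed for imaging in [6]. The works closest to our program are [7] and [8], which study the density and extremality of piecewise linear functions and the existence of minimizers. We know of no earlier rate for recovering piecewise planar functions with this program beyond the generic one described next.

**Scattered data and regression.** Sampling inequalities bound a function that vanishes at the samples by its higher derivatives [9], [10]. For our scenes they give mean error $\sqrt k/m$, up to a logarithm. Trend filtering [11] uses the penalty of [1] on a fully observed lattice. Faster rates are known for denoising on axis-parallel partitions [12], [13].

**Edge recovery.** Random designs can locate edges more accurately than regular grids [14], and explicit edge models can resolve a kink inside a cell [15]. We obtain a comparable effect from a convex penalty, with no edge detection.

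**Techniques.** Identity (2) below is a continuous form of the constant dual vector used for sign-consistent profiles in [1]. Our localization step is Widman's hole-filling argument [16]. The lower bound for linear methods uses Radon inversion to write a bump as an average of creases, as in [17].

## III. Preliminaries and Notation

The field of view is $\Omega=[0,1]^2$. The number of samples $m$ exceeds a suitable absolute constant, and $\lambda=\ln m$. We write $\Omega_m$ for the points of $\Omega$ at distance at least $m^{-1/4}$ from $\partial\Omega$, and $\Omega_c=[\frac14,\frac34]^2\subseteq\Omega_m$. The open disc with center $x$ and radius $r$ is $B(x,r)$.

The letters $C,c$ denote positive absolute constants that may change between occurrences. A Greek subscript indicates dependence on a parameter. We put $a_-=\max(-a,0)$. For a symmetric matrix $A$, the nuclear norm $|A|$ is the sum of the absolute eigenvalues.

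A *profile* is a continuous function $z$ on $\Omega$ whose distributional Hessian is a finite measure in the interior. Let $g\ge0$ be a convex, positively homogeneous function of a symmetric matrix. Then $g(\nabla^2z)$ is also a measure [18, Sec. 2.6]. For smooth $z$ it has the obvious density. A crease with unit normal $n$ and slope jump $j$ carries mass $g(j\,nn^{\mathsf T})$ per unit length.

We use three standard facts:

- $g$ is subadditive on measures and commutes with multiplication by nonnegative functions.
- $g(\nabla^2z*\varrho)\le g(\nabla^2z)*\varrho$ for a mollifier $\varrho$.
- For smooth compactly supported $\zeta\ge0$, the integral $\int\zeta\,g(\nabla^2z)$ is lower semicontinuous under $L^1$ convergence of $z$.

## IV. Problem Formulation

### A. Scenes and Samples

**Definition 1 (Scene class).** The class $\mathcal S(k,\alpha,\Lambda)$ consists of the $\Lambda$-Lipschitz functions on $\Omega$ that are affine on each triangle of some edge-to-edge triangulation covering $\Omega$. The triangulation must have at most $k$ triangles, with all angles at least $\alpha$.

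The triangles may have very different sizes and may extend beyond $\Omega$. Every continuous piecewise planar scene lies in one of these classes.

Fix a large absolute constant $C_0$ and put
$$h=\Big\lfloor\sqrt{m/(C_0\lambda)}\Big\rfloor^{-1}.$$
Divide $\Omega$ into closed squares of side $h$, called *cells*.

**Definition 2 (Well-spread samples).** Distinct points $x_1,\dots,x_m\in\Omega$ are *well spread* if:

1. every closed rectangle in $\Omega$ of area at least $h^2/16$, in any orientation, contains one of them;
2. every cell contains at most $6mh^2$ of them.

Note that $6mh^2\le C\lambda$. A regular grid violates the first condition, because it leaves long empty strips.

**Proposition 3 (Random samples).** *Independent uniform samples are well spread with probability at least $1-1/m$.*

*Proof.* Rectangles have finite VC dimension $d$. By the net theorem [19], the probability that the samples miss some rectangle of area at least $a\ge 8/m$ is at most $2(2em/d)^d2^{-am/2}$. Take $a=h^2/16$ and $C_0$ large. By Chernoff's bound, each cell violates the second condition with probability at most $2^{-6mh^2}$. A union bound finishes the proof. ∎

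### B. Depth Reconstruction

Let $V_K$ be the set of unit vectors whose angle is a multiple of $\pi/(2K)$, and let $V_\infty$ be the unit circle. Define
$$\phi_K(A)=\max_{v\in V_K}\big(|v^{\mathsf T}Av|+|v_\perp^{\mathsf T}Av_\perp|\big),\qquad E(z)=\int\phi_K(\nabla^2z).$$
Given measurements $y_i$ and a tolerance $\varepsilon\ge0$, we solve
$$\min_z\;E(z)\quad\text{subject to}\quad |z(x_i)-y_i|\le\varepsilon,\quad i=1,\dots,m.\tag{1}$$

For $K=1$ the integrand is $|z_{11}|+|z_{22}|$, the continuous form of the objective `L1` in [1]. Their variant `L1diag` adds $|z_{12}|$. For $K=\infty$ the integrand is the nuclear norm, and $E$ is the Hessian–Schatten total variation.

Let $A$ have eigenvalues $\mu_1\ge\mu_2$. A frame at angle $\beta$ to its eigenvectors contributes $\max\{|\mu_1+\mu_2|,(\mu_1-\mu_2)|\cos2\beta|\}$. Hence $|A|/\sqrt2\le\phi_K(A)\le|A|$ for $K\ge2$.

**Definition 4 (Approximate solution).** For $\tau\ge0$, a *$\tau$-solution* is a feasible profile whose objective is within $\tau$ of the infimum in (1).

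The objective splits as
$$\phi_K(A)=\operatorname{tr}A+2\nu(A),\qquad \nu(A)=\max_{v\in V_K}\big((v^{\mathsf T}Av)_-+(v_\perp^{\mathsf T}Av_\perp)_-\big).\tag{2}$$
The function $\nu$ is convex, positively homogeneous, at most $|A|$, and zero on positive semidefinite matrices. A compactly supported change of $z$ leaves the integral of the trace unchanged. In the interior, therefore, program (1) minimizes the *convexity defect* $\int\nu(\nabla^2z)$.

## V. Analysis: Error Bounds and Their Optimality

Table I collects the results.

| Method | Mean error | Error near a crease | Result |
|---|---|---|---|
| Program (1), $K\ge2$ | $\le km^{-3/2}+\sqrt k/(Km)$ | $\le 1/m+(Km)^{-1/2}$ | Theorems 5, 6 |
| Any method | $\ge km^{-3/2}$ | | Proposition 8 |
| Any linear method | $\ge\sqrt k/m$ | $\ge m^{-1/2}$ | Proposition 9 |
| $K$ frames, border measured | $\ge1/(Km)$ | $\ge(Km)^{-1/2}$ | Proposition 10 |
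| Any Hessian norm, one fixed scene | $\ge m^{-3/2}$ | | Proposition 11 |

*Table I. Worst-case noiseless errors, omitting constants and logarithms.*

### A. Reconstruction of a Crease

**Theorem 5 (Pointwise error).** *Let $2\le K\le\infty$, let the samples be well spread, and let $z^\star$ be a $\tau$-solution. Suppose $|y_i-y_j|\le\Lambda$ for all $i,j$. Let $z^\diamond$ be the maximum or the minimum of two affine functions of slope at most $\Lambda$. Let $B(x,\rho)\subseteq\Omega$ with $\rho\ge\lambda^3/\sqrt m$, and put*
$$\delta=\varepsilon+\tau+\max_{x_i\in B(x,\rho)}|y_i-z^\diamond(x_i)|.$$
*Then*
$$|z^\star(x)-z^\diamond(x)|\le C\lambda^4\left(\frac{\Lambda}{m\rho}+\frac{\Lambda}{\sqrt{Km}}+\delta+\delta^{1/4}\Big(\frac{\Lambda}{\sqrt m}\Big)^{3/4}\right).$$

The proof is in Appendix D. For $K=\infty$, $\delta=0$, and fixed $\rho$, the error is of the order of the *square* of the sample spacing, up to logarithms. Outside the disc the data need only be bounded, so occlusions and clutter elsewhere do no harm.

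The difficulty is that $z^\diamond$ need not be a minimizer and $z^\star$ need not be convex along a convex crease. Errors created at the ends of a crease could travel along it. We rule this out by comparing $z^\star$ with a maximum of shifted copies of $z^\star$ and $z^\diamond$. The new creases in a maximum are convex, so by (2) they cost nothing.

### B. Reconstruction of a Whole Scene

The following is our main result. Its proof is in Appendix E.

**Theorem 6 (Mean error).** *Let $2\le K\le\infty$, let the samples be well spread, and let $z^\star$ be a $\tau$-solution. Then every $z^\diamond\in\mathcal S(k,\alpha,\Lambda)$ satisfies*
$$\int_{\Omega_m}|z^\star-z^\diamond|\le C_\alpha\lambda^8\left(\frac{\Lambda k}{m^{3/2}}+\frac{\Lambda\sqrt k}{Km}+\delta\right),$$
*where $\delta=\varepsilon+\tau+\max_i|y_i-z^\diamond(x_i)|$.*

The middle term can be dropped once $K\ge\sqrt{m/k}$. For unit slopes and exact data, mean error $\eta$ then takes about $(k/\eta)^{2/3}$ samples. The generic bound requires about $\sqrt k/\eta$.

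The theorem does not require $z^\diamond$ to be feasible. Thus one may always take $\varepsilon=0$, and the true scene need only be close to a piecewise planar one.

**Corollary 7 (Arbitrary scenes).** *Take $K=\infty$, $\varepsilon=0$, well-spread samples, and $y_i=g(x_i)$ for a continuous function $g$. For every $\alpha$, every $\tau$-solution satisfies*
$$\int_{\Omega_m}|z^\star-g|\le C_\alpha\lambda^8\Big(\tau+\inf_{k,\Lambda}\ \inf_{z\in\mathcal S(k,\alpha,\Lambda)}\big(\|g-z\|_\infty+\Lambda km^{-3/2}\big)\Big).$$

This follows from Theorem 6 and the triangle inequality.

### C. Lower Bounds

The proofs for this section are in Appendices F–I.

**Proposition 8 (All methods).** *Let $\alpha\le\pi/4$ and $C\lambda\le k\le m$. For any $m$ points there is a nonnegative $z\in\mathcal S(k,\alpha,\Lambda)$ that vanishes at all of them and has $\int_{\Omega_c}z\ge c\Lambda km^{-3/2}$.*

With noise of size $\delta$, both scenes $\pm(z+\delta)$ can produce zero data. Every method has error at least $c(\Lambda km^{-3/2}+\delta)$ on one of them. In this range, Theorem 6 with large $K$ is therefore optimal up to the logarithmic factor.

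A *linear method* is a linear map $T$ from measurement vectors to integrable functions. It may depend on the sample positions. Examples are Delaunay interpolation, thin-plate splines, and kriging with a fixed kernel. We write $Tz$ for its output on the samples of $z$.

**Proposition 9 (Linear methods).** *Let $\alpha\le\pi/6$ and $C\le k\le m$. For any $m$ points and any linear method, some $z\in\mathcal S(k,\alpha,\Lambda)$ has*
$$\int_{\Omega_c}|z-Tz|\ge c\Lambda\sqrt k/m.$$
*Also, there are a point $x\in\Omega_c$ and a $\Lambda$-Lipschitz scene $z$, with at most one crease in $B(x,\frac14)$, such that $|z-Tz|(x)\ge c\Lambda/\sqrt m$.*

Next we show why many frames are needed. As in [1], we allow the border of the image to be measured as well.

**Proposition 10 (Few frames).** *Let $1\le K\le m$ and take any $m$ points. There are a $1$-Lipschitz scene $z^\diamond$ with one straight crease and a profile $z$ with the following properties:*

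1. *$z=z^\diamond$ at the samples and near $\partial\Omega$;*
2. *both minimize $E$ among profiles that equal $z^\diamond$ near $\partial\Omega$;*
3. *$\int_{\Omega_c}|z-z^\diamond|\ge c/(Km)$ and $\sup_{\Omega_c}|z-z^\diamond|\ge c/\sqrt{Km}$.*

*The statement for $K=1$ also holds for the objective `L1diag`.*

So the continuous forms of `L1` and `L1diag` admit solutions whose error has the same order as that of interpolation.

Proposition 8 hides small faces between the samples. One might still hope for exact recovery when all faces are large. The last result rules this out for every norm of the Hessian.

**Proposition 11 (No exact recovery).** *Replace $\phi_K$ in (1) by a seminorm $\phi$ that dominates a positive multiple of $|A_{11}|+|A_{22}|$. There are a continuous piecewise planar scene $z^\diamond$ and a constant $c_\phi>0$, both independent of $m$, with the following property. With probability at least $1/2$ over uniform samples, every $\tau$-solution with $\tau\le c_\phi/\sqrt m$ has*
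$$\int_{\Omega_c}|z^\star-z^\diamond|\ge c_\phi m^{-3/2}.$$

## VI. Algorithms

Draw both diagonals in each square of an $n\times n$ grid, and restrict (1) to the $C^1$ piecewise quadratic functions on this mesh. Their Hessians are constant on each triangle. The restricted problem is a linear program with $O(n^2)$ variables and $O(Kn^2+m)$ constraints. For $K=\infty$ it is a second-order cone program.

Its value tends to the infimum of (1) as $n\to\infty$. Indeed, dilation and mollification approximate any profile uniformly by smooth functions without increasing $E$. These splines approximate smooth functions together with two derivatives [20]. The small remaining errors at the samples can be corrected with spline approximations of fixed bumps.

Thus, for any $\tau>0$, a fine enough mesh gives a $\tau$-solution, and Theorems 5 and 6 apply to it.

## VII. Conclusion and Future Work

Second-order $\ell_1$-minimization with enough orientations reconstructs continuous, well-shaped piecewise planar scenes from random samples at the best possible rate, up to logarithms. Its advantage over linear interpolation is a power of the number of samples.

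The analysis has limits. It concerns the continuous program, and we give no bound on the mesh size needed in Section VI. The constants and logarithms are not optimized, and we report no experiments. The mean error bound depends on the smallest angle and omits a thin border. Depth discontinuities are tolerated by Theorem 5, but we do not show that they are located more accurately than the sample spacing. A convex program that also resolves them is a natural next goal.

## Appendix A. Auxiliary Lemmas

Throughout Appendices A–E we assume $K\ge2$.

**Lemma 12 (Sampling inequality).** *Let $u$ be a profile on the unit square. Suppose each axis-parallel subsquare of side $1/4$ contains a point where $|u|\le\eta$. Then*
$$\sup|u|+\int|\nabla u|\le C\Big(\eta+\int|\nabla^2u|\Big),$$
*where the integrals are over the open square.*

*Proof.* First let $u$ be smooth. Choose an affine $P$ such that $v=u-P$ and $\nabla v$ have mean zero. Poincaré's inequality, used twice, gives $\int(|v|+|\nabla v|)\le C\int|\nabla^2u|$. The fundamental theorem of calculus in each variable gives
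$$\sup|v|\le\int\big(|v|+|v_1|+|v_2|+|v_{12}|\big).$$
The given points in three corner subsquares span a triangle of area at least $3/32$. At these points $|P|\le\eta+\sup|v|$, which bounds $P$ and $\nabla P$.

For a general profile, dilate slightly about the center, mollify, and pass to the limit. ∎

**Lemma 13 (Comparison).** *For a $\tau$-solution $z^\star$ and any profile $\tilde z$,*
$$E(z^\star)\le E(\tilde z)+C\sum_i|\tilde z(x_i)-z^\star(x_i)|+\tau.$$
*Also, $E(z^\star)\le C\sum_i|y_i-y_1|+\tau$.*

*Proof.* In the plane, the Hessian mass of a smooth bump is unchanged when its support is shrunk. So the value at one sample can be changed by $d$ at cost $C|d|$, without affecting the other samples. Use such bumps to make $\tilde z$ agree with $z^\star$ at the samples. For the second claim, use them to make the constant $y_1$ interpolate the data. ∎

**Lemma 14 (Stretched Hessians).** *Let $(s,t)$ be any orthonormal coordinates. Let $0<\theta\le1$, $\theta\ge2/K$, and $S=\operatorname{diag}(1,\theta)$. Every symmetric $A$ satisfies*
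$$|SAS|\le\sqrt2\,\big(A_{ss}+\theta^2A_{tt}+4\nu(A)\big).$$

*Proof.* Let $\mu_1\ge\mu_2$ be the eigenvalues of $SAS$. Put $T=\mu_1+\mu_2$ and $\Delta=\mu_1-\mu_2$.

The map $S^{-1}$ enlarges angles by a factor of at most $1/\theta$. The directions in $S^{-1}V_K$ therefore have gaps of at most $\pi/4$. Choose $v\in V_K$ such that $v'=S^{-1}v$ makes an angle $\beta\le\pi/8$ with an eigenvector for $\mu_2$.

We have $|v'|\ge1$ and $v'^{\mathsf T}SASv'=v^{\mathsf T}Av\ge-\nu(A)$. Hence $T-\Delta\cos2\beta\ge-2\nu(A)$. It follows that $\Delta\le\sqrt2(T+2\nu(A))$ and $|T|\le T+4\nu(A)$. Finally, $|SAS|=\max(|T|,\Delta)$. ∎

**Lemma 15 (Maxima).** *Let $z$ be a profile. On an open set $U\subseteq\Omega$, let $b_0,b_1,b_2$ be $C^2$ functions and put $G=\max(z+b_0,b_1,b_2)$. Let $\omega$ be continuous, with $\nu(\nabla^2b_j)\le\omega$ wherever the entry containing $b_j$ attains the maximum. Then $\nabla^2G$ is a locally finite measure, and on $U$,*
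$$\nu(\nabla^2G)\le\nu(\nabla^2z)+\omega\,dx.$$

*Proof.* Let $z_n\to z$ be mollifications, and define
$$G_n=\tfrac1n\ln\big(e^{n(z_n+b_0)}+e^{nb_1}+e^{nb_2}\big).$$
Then $G_n\to G$ locally uniformly. Let $p_{0,n},p_{1,n},p_{2,n}$ be the three exponentials divided by their sum. The Hessian of $G_n$ is the average of the Hessians of the entries with these weights, plus a positive semidefinite covariance matrix. Therefore
$$\nu(\nabla^2G_n)\le\nu(\nabla^2z_n)+\sum_jp_{j,n}\,\nu(\nabla^2b_j).$$
The weight of an entry that does not attain the maximum tends to zero. So the last sum is locally bounded and has upper limit at most $\omega$.

Integrate against a smooth compactly supported $\zeta\ge0$. By (2),
$$\int\zeta\,\phi_K(\nabla^2G_n)=\int G_n\operatorname{tr}\nabla^2\zeta+2\int\zeta\,\nu(\nabla^2G_n),$$
which stays bounded. Thus $\nabla^2G$ is a locally finite measure. The inequality follows from Fatou's lemma and the facts in Section III. ∎

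## Appendix B. Reconstruction of Planar Regions

In Appendices B–E the samples are well spread and $z^\star$ is a $\tau$-solution. Under the hypotheses of either theorem, Lemma 13 gives
$$E(z^\star)\le Cm(\Lambda+\delta).\tag{3}$$
We may assume $\Lambda>0$. Put $\delta_*=\delta+\Lambda m^{-5}$, so that $\tau\le\delta_*$.

**Lemma 16 (Planar regions).** *There is an absolute $C_1\ge1$ such that the following holds with $H=C_1\lambda h$. Suppose $B(x,H)\subseteq\Omega$, the function $P$ is affine, and $|z^\star-P|\le\eta$ at all samples in this disc. Then each cell $Q$ containing $x$ lies in the disc, and*
$$\sup_Q|z^\star-P|+\frac1h\int_Q|\nabla(z^\star-P)|\le C\lambda(\eta+\delta_*).$$

*Proof.* Put $u=z^\star-P$. Let $U_j$ be the closed square of $(2j+1)^2$ cells centered on $Q$, and let $e_j=\int_{U_j}\phi_K(\nabla^2z^\star)$.

Choose a smooth cutoff $0\le\chi\le1$, equal to one on $U_j$ and supported in $U_{j+1}$, with $|\nabla\chi|\le C/h$ and $|\nabla^2\chi|\le C/h^2$. For $\tilde z=z^\star-\chi u$, the product rule gives
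$$E(\tilde z)\le E(z^\star)-e_j+C\int_{U_{j+1}\setminus U_j}\Big(\frac{|\nabla u|}h+\frac{|u|}{h^2}\Big).$$
Apply Lemma 12, rescaled, to each cell of this layer. It bounds the integral by $C(e_{j+1}-e_j)+C(j+1)\eta$.

There are at most $C\lambda(j+1)^2$ samples in $U_{j+1}$, and at each the value has changed by at most $\eta$. Lemma 13 now yields
$$e_j\le C(e_{j+1}-e_j)+C\lambda(j+1)^2\eta+\tau.$$
Rearranging gives $e_j\le qe_{j+1}+C\lambda(j+1)^2\eta+\tau$ for an absolute $q<1$.

Choose $N\le C\lambda$ with $q^N\le m^{-6}$, and then choose $C_1$ so that $U_N\subset B(x,H)$. Iteration and (3) give
$$e_0\le m^{-6}E(z^\star)+C\lambda\eta+C\tau\le C\lambda(\eta+\delta_*).$$
Apply Lemma 12 on $Q$. ∎

## Appendix C. Reconstruction along a Crease

**Lemma 17 (Creases).** *There is an absolute $C_2$ with the following property. Let $(s,t)$ be orthonormal coordinates centered at $p$, and let $B(p,r)\subseteq\Omega$. Let $z^\diamond$ equal $J|t|$ plus an affine function on this disc, with $|J|\le\Lambda$. Suppose $u=z^\star-z^\diamond$ satisfies $|u|\le\delta$ at the samples in the disc. Let*
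$$0<\theta\le1,\qquad\theta\ge2/K,\qquad r\ge C_2\lambda^2h/\sqrt\theta.$$
*Then for some $D\in(0,r/2]$, the rectangle $R=\{|s|\le D,\ |t|\le H\}$ satisfies*
$$\frac1D\int_R|u|\le C\Big(\Lambda h^2\theta+\frac{\lambda^2\delta_*h}{\theta}\Big),\tag{4}$$
$$\sup_R|u|\le C\lambda\big(\Lambda h\sqrt\theta+\lambda^2\delta_*\theta^{-3/2}\big).\tag{5}$$

*Proof.* Negating all depths if necessary, assume $J\ge0$. Then $z^\diamond=\max(P_1,P_2)$ with $P_1,P_2$ affine. Put
$$L=h/\sqrt\theta,\qquad w=h\sqrt\theta,\qquad D=\lceil C_3\lambda\rceil L,\qquad\gamma=\lambda^2\delta_*/h.$$
We fix $C_3\ge1$ in Step 4 and choose $C_2$ afterwards. The constants in Steps 1–3 do not depend on $C_3$.

Let $0\le\chi(t)\le1$ be smooth, equal to one for $|t|\le2H$, and supported in $|t|<3H$. We require $|\chi'|\le C/H$ and $|\chi''|\le C/H^2$. With $S$ as in Lemma 14, define
$$X(a)=\int_{|s|\le a,\ |t|\le3H}|u|,\qquad Y(a)=\int_{|s|\le a,\ |t|\le2H}|S\,\nabla^2z^\star\,S|.$$

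*Step 1: crude bounds.* Consider points with $|s|\le r/2$ and $|t|\le4H$. Their $H$-neighborhoods lie in $B(p,r)$. If $|t|\ge H$, then $z^\diamond$ is affine on that neighborhood. By Lemma 16, every cell $Q$ containing such a point satisfies
$$\sup_Q|u|+h^{-1}\int_Q|\nabla u|\le C\lambda\delta_*.\tag{6}$$
If $|t|<H$, use Lemma 16 with $P_1$ and $\eta=\delta+4\Lambda H$. In both cases,
$$|u|\le C\lambda(\delta_*+\Lambda H)\le m^6\delta_*.\tag{7}$$

*Step 2: the convexity defect is small.* We claim that, for $a\ge D$ and $a+D\le r/2$,
$$\int_{|s|\le a}\chi\,\nu(\nabla^2z^\star)\le C\frac{\lambda^2}{D^2}X(a+D)+C\gamma(a+D).\tag{8}$$

Put $\kappa=28\lambda/D$, so that $\kappa\le28/h$. Let $b(\xi)=\delta_*(\sinh\kappa\xi-\kappa\xi)$ for $\xi\ge0$, and $b(\xi)=0$ for $\xi\le0$. This function is $C^2$, and
$$0\le b'\le\kappa(2b+\delta_*),\qquad0\le b''\le\kappa^2(2b+\delta_*),\qquad b(D/4)>m^6\delta_*.\tag{9}$$
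Define two shifts,
$$b_{\rm in}(s)=b(a+D/2-|s|),\qquad b_{\rm out}(s)=b(|s|-a-D/2).$$
At each $s$, at most one of them is nonzero. On the rectangle $|s|<a+D$, $|t|<4H$, set
$$G=\max(z^\star-b_{\rm in},\,P_1-b_{\rm out},\,P_2-b_{\rm out})=z^\diamond+\max(u-b_{\rm in},-b_{\rm out}).$$
The value of $G$ always lies between $z^\diamond$ and $z^\star$. By (7) and (9), $G=z^\diamond$ for $|s|\le a+D/4$, and $G=z^\star$ for $|s|\ge a+3D/4$.

*Whenever an entry attains the maximum, its shift is at most $|u|$.* Indeed, if the first entry does and $b_{\rm in}>0$, then $b_{\rm out}=0$ and $b_{\rm in}\le u$. If another entry does and $b_{\rm out}>0$, then $b_{\rm in}=0$ and $b_{\rm out}\le-u$.

Apply Lemma 15 and (9) on $|s|>a$. On $|s|<a+D/4$, the function $G=z^\diamond$ is convex. Together these give
$$\nu(\nabla^2G)\le\mathbf 1_{|s|>a}\,\nu(\nabla^2z^\star)+\kappa^2(2|u|+\delta_*)\,dx.\tag{10}$$
The same observation about shifts gives, almost everywhere,
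$$|G-z^\star|\le|u|,\qquad|\nabla(G-z^\star)|\le|\nabla u|+\kappa(2|u|+\delta_*).\tag{11}$$

Let $\tilde z=z^\star+\chi\,(G-z^\star)$ on the rectangle, and $\tilde z=z^\star$ elsewhere. This is a compactly supported modification. On the rectangle its Hessian is
$$(1-\chi)\nabla^2z^\star+\chi\nabla^2G$$
plus terms containing $\chi'$ or $\chi''$. Those terms are supported in $2H\le|t|\le3H$, on at most $C(a+D)H/h^2$ cells. By (6) and (11), their total mass is at most $C\lambda\delta_*(a+D)/h\le C\gamma(a+D)$.

The Hessian of $\tilde z-z^\star$ has total trace zero. Also $\kappa^2\delta_*H\le C\gamma$. Hence (2) and (10) give
$$E(\tilde z)-E(z^\star)\le-2\int_{|s|\le a}\chi\,\nu(\nabla^2z^\star)+C\kappa^2X(a+D)+C\gamma(a+D).$$
The rectangle contains at most $C\lambda^2(a+D)/h$ samples. At each, the value has changed by at most $\delta$. Moreover $\tau\le\gamma(a+D)$. Lemma 13 therefore proves (8).

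*Step 3: the stretched Hessian is small.* Suppose $a\ge D$ and $a+2D\le r/2$. Take a smooth cutoff $0\le\zeta(s)\le1$, equal to one on $[-a,a]$ and supported in $|s|<a+D$, with $|\zeta''|\le C/D^2$. Lemma 14 gives
$$Y(a)\le\sqrt2\int\zeta\chi\,\big(z^\star_{ss}+\theta^2z^\star_{tt}+4\nu(\nabla^2z^\star)\big).$$
Integration by parts and (6) give
$$\int\zeta\chi\,z^\star_{ss}=\int\zeta''\chi u\le\frac{C}{D^2}X(a+D),$$
$$\int\zeta\chi\,z^\star_{tt}=\int\zeta\chi''u+2J\int\zeta\,ds\le C(\gamma+\Lambda)(a+D).$$
Bound the $\nu$-term by (8), with $a+D$ in place of $a$. We obtain
$$Y(a)\le C\frac{\lambda^2}{D^2}X(a+2D)+C(\Lambda\theta^2+\gamma)(a+2D).\tag{12}$$

*Step 4: thin boxes contain samples.* Let $a$ be a multiple of $L$. Tile the region $|s|\le a$, $|t|\le w\lceil H/w\rceil$ by boxes of size $L\times w$. This region contains the band $|t|\le H$ over $[-a,a]$, and it lies in $|t|\le2H$. The crease runs along box boundaries, so $\nabla^2u=\nabla^2z^\star$ inside each open box.

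Each box has area $h^2$. After it is mapped to the unit square, Definition 2 supplies the points required by Lemma 12. Therefore
$$\sup_{\rm box}|u|\le\frac C\theta\int_{\text{open box}}|S\,\nabla^2z^\star\,S|+C\delta.\tag{13}$$
Multiply by $h^2$, sum over the boxes, and use (6) on the rest of the band. This gives $X(a)\le CL^2(Y(a)+\gamma a)$. Combined with (12),
$$X(a)\le C\frac{\lambda^2L^2}{D^2}X(a+2D)+CL^2(\Lambda\theta^2+\gamma)(a+2D).$$

Fix $C_3$ so that the first coefficient is at most $1/2$. Put $N=\lceil12\lambda\rceil$, and choose $C_2$ so that $(2N+3)D\le r/2$ and $20H\le r$. Iterate over $a=3D,5D,\dots,(2N+1)D$, and use (7) for the last term:
$$X(3D)\le2^{-N}m^6\delta_*+CL^2(\Lambda\theta^2+\gamma)D\le CL^2(\Lambda\theta^2+\gamma)D.$$
Here we used $2^{-N}\le m^{-8}$ and $L^2\gamma D\ge\delta_*/m$. This proves (4).

Substituting into (12) gives $Y(D)\le C(\Lambda\theta^2+\gamma)D$. Then (13) and $D\le C\lambda h/\sqrt\theta$ give (5). ∎

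## Appendix D. Proof of Theorem 5

For $r\ge C_2\lambda^2h$, define
$$\theta(r)=\max\Big\{\frac2K,\ \Big(\frac{C_2\lambda^2h}r\Big)^2,\ \theta_0\Big\},\qquad\theta_0=\min\Big\{1,\sqrt{\frac{\delta_*}{\Lambda h}}\Big\}.\tag{14}$$
This choice satisfies the conditions of Lemma 17.

If $z^\diamond$ is affine on $B(x,H)$, Lemma 16 bounds the error by $C\lambda\delta_*$, which suffices.

Otherwise, let $p$ be the projection of $x$ onto the crease, and put $r=\rho/2$. Then $B(p,r)\subseteq B(x,\rho)$ and $r\ge C_2\lambda^2h$. Both $\Lambda h\sqrt{\theta_0}$ and $\delta_*\theta_0^{-3/2}$ are at most $\delta_*+\delta_*^{1/4}(\Lambda h)^{3/4}$. So (5), with $\theta=\theta(r)$, gives
$$|z^\star(x)-z^\diamond(x)|\le C\lambda^3\Big(\frac{\Lambda h^2}\rho+\frac{\Lambda h}{\sqrt K}+\delta_*+\delta_*^{1/4}(\Lambda h)^{3/4}\Big).$$
Now use $h^2\le C\lambda/m$. The terms arising from $\Lambda m^{-5}$ in $\delta_*$ are absorbed by $\Lambda/(m\rho)$. ∎

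## Appendix E. Proof of Theorem 6

Put $u=z^\star-z^\diamond$. For $x\in\Omega_m$, apply Lemma 16 with the constant function $P=z^\diamond(x)$. It gives
$$|u(x)|\le C\lambda(\delta_*+\Lambda H).\tag{15}$$
If $\delta_*\ge\Lambda h$, this proves the theorem. Assume from now on that $\delta_*<\Lambda h$.

*Geometry of the edges.* For a point $p$ on an edge $e$, let $d(p)$ be its distance to the nearer endpoint. All angles lie in $[\alpha,\pi-2\alpha]$. So a triangle with side $e$ contains a half-disc of radius $d(p)\sin\alpha$ about $p$. For $p\in e\cap\Omega$, put
$$r(p)=\min\{d(p)\sin\alpha,\ \operatorname{dist}(p,\partial\Omega)\}.$$
On $B(p,r(p))$, the scene has the form required by Lemma 17.

Let $\ell_e$ be the length of $e\cap\Omega$. About the midpoint of that segment, an adjacent triangle contains a half-disc of radius $\frac12\ell_e\sin\alpha$. These half-discs lie in $[-1,2]^2$ and overlap at most three times. Hence $\sum_e\ell_e^2\le C_\alpha$. Since there are at most $3k$ edges,
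$$\sum_e\ell_e\le C_\alpha\sqrt k.\tag{16}$$

We split $\Omega_m$ into three parts.

*Points away from the edges.* If $B(x,H)$ meets no edge, Lemma 16 gives $|u(x)|\le C\lambda\delta_*$. These points contribute at most $C\lambda\delta_*$.

For every remaining $x$, choose a nearest point $p$ on the edges. Then $|x-p|<H$ and $\operatorname{dist}(p,\partial\Omega)\ge\frac12m^{-1/4}>C_2\lambda^2h$.

*Points near vertices.* If $r(p)<C_2\lambda^2h$, then $x$ is within $C_\alpha\lambda^2h$ of a vertex. Such points have total area at most $\min\{1,C_\alpha k\lambda^4h^2\}$. By (15), they contribute at most
$$C\lambda\delta_*+C_\alpha\Lambda k\lambda^6h^3.$$

*Points near creases.* In the remaining case, $x$ lies on the normal to $e$ at $p$. For each edge $e$, consider the compact set of points $p\in e\cap\Omega$ with
$$r(p)\ge C_2\lambda^2h,\qquad\operatorname{dist}(p,\partial\Omega)\ge\tfrac12m^{-1/4}.$$
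Apply (4) at each such point with the choice (14). We obtain an open interval $I_p\subset e\cap\Omega$, centered at $p$, of half-length at most $r(p)/2$. It satisfies
$$\int_{I_p\times[-H,H]}|u|\le C|I_p|\Big(\frac{\Lambda h^2}K+\frac{\Lambda\lambda^4h^4}{r(p)^2}+\lambda^2\sqrt{\Lambda\delta_*h^3}\Big).$$
Choose a finite subcover in which each point lies in at most two intervals.

For $p'\in I_p$ we have $\frac12r(p)\le r(p')\le\frac32r(p)$ and $\operatorname{dist}(p',\partial\Omega)\ge\frac14m^{-1/4}$. Consequently,
$$r(p)^{-2}\le C_\alpha\big(d(p')^{-2}+\sqrt m\big),\qquad d(p')\ge c\lambda^2h.$$
Integrating along $e$ bounds its contribution by
$$C_\alpha\Lambda\lambda^2h^3+C_\alpha\ell_e\Big(\frac{\Lambda h^2}K+\Lambda\lambda^4h^4\sqrt m+\lambda^2\sqrt{\Lambda\delta_*h^3}\Big).$$

Sum over the edges using (16) and $\sqrt{k\Lambda\delta_*h^3}\le\delta_*+\Lambda kh^3$. Add the other two parts, and substitute $h^2\le C\lambda/m$ and $\delta_*=\delta+\Lambda m^{-5}$. The largest power of $\lambda$ that appears is $15/2$. ∎

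## Appendix F. Proof of Proposition 8

Divide $\Omega_c$ into between $2m$ and $8m$ equal dyadic squares, of side $b$. Group them into dyadic blocks of $4^i$ squares, where $c'k/4<4^i\le c'k$ and $c'$ is a small absolute constant. In some block, at least half of the squares have no sample in their interior.

On each of these empty squares $Q$, put $z(x)=\Lambda\operatorname{dist}(x,\partial Q)$. Put $z=0$ elsewhere. This function is $\Lambda$-Lipschitz and vanishes at the samples. Each pyramid has volume $\Lambda b^3/6$, so $\int z\ge c\Lambda km^{-3/2}$.

To triangulate it, refine a quadtree on $\Omega$ down to the block, and refine the block into its squares. This tree has $O(4^i+\lambda)$ nodes. Balancing it, so that neighboring leaves differ in size by a factor of at most two, increases this count by a constant factor [21, Ch. 14].

Join the center of each leaf to all mesh vertices on its boundary. This gives an edge-to-edge triangulation by right isosceles triangles, and $z$ is affine on each. For small $c'$ and $k\ge C\lambda$, there are at most $k$ triangles. ∎

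## Appendix G. Proof of Proposition 9

By linearity, take $\Lambda=1$.

*A bump made of ridges.* Let $\eta$ be smooth, odd, supported in $(-1,1)$, nonnegative on $(0,1)$, and not identically zero. Its Hilbert transform $\psi$ is nonzero at the origin, and we normalize so that $\psi(0)=1$. Since $\int\eta=0$, the functions $\psi,\psi',\psi''$ are all $O((1+|r|)^{-2})$.

The Hilbert transform of $\mathbf 1_{|r|<R}(R^2-r^2)^{-1/2}$ vanishes on $(-R,R)$. By the antisymmetry of the transform,
$$\int_0^{2\pi}\psi(R\cos\omega)\,d\omega=2\int_{-R}^R\frac{\psi(r)}{\sqrt{R^2-r^2}}\,dr=0\qquad(R\ge1).$$

Put $d=(8\pi m)^{-1/2}$. The set $\mathcal A$ of points in $\Omega_c$ at distance at least $d$ from all samples has area at least $1/8$. For $x\in\mathcal A$ and a uniform unit vector $v$, define
$$g_x(x')=\mathbb E_v\,d^2\psi\big((x'-x)\cdot v/d\big).$$
Then $g_x(x)=d^2$, and $g_x$ vanishes at every sample.

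*A random scene.* Fix $b\in[d,1]$ and let $I_j=[(j-1)b,(j+1)b]$. For $\xi\in I_j$, let $t_{j,\xi}$ be the tent supported on $[(j-2)b,(j+2)b]$ whose slope drops by one at its apex $\xi$. This is the Green function of that interval. So every $C^2$ function $p$ supported in $I_j$ satisfies
$$p=-\int_{I_j}p''(\xi)\,t_{j,\xi}\,d\xi.\tag{17}$$

Choose, independently and uniformly, a unit vector $v$, a residue $j_0$ modulo 4, signs $\sigma_j$, and points $\xi_j\in I_j$. Put
$$z(x')=\sum_{j\equiv j_0}\sigma_j\,t_{j,\xi_j}(x'\cdot v).$$
This scene is $1$-Lipschitz and affine on parallel strips with widths in $[b,3b]$. Cut the strips by perpendicular lines spaced $\sqrt3\,b$ apart, and draw one diagonal in each rectangle. All angles are at least $\pi/6$, and at most $C/b^2$ triangles meet $\Omega$.

*Averaging.* Take a smooth partition of unity $\pi_j$ supported in $I_j$, with $|\pi_j^{(i)}|\le Cb^{-i}$ for $i\le2$. Define
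$$p_j(r)=\pi_j(r)\,d^2\psi\big((r-x\cdot v)/d\big),\qquad W_x=-8b\sum_{j\equiv j_0}\sigma_j\,p_j''(\xi_j).$$
Average first over the signs, then over the $\xi_j$ using (17), and finally over $j_0$ and $v$. This gives $\mathbb E[W_xz]=g_x$.

Since $d\le b$, the decay of $\psi$ gives $\sum_j\sup|p_j''|\le C$ and $\sum_j\int|p_j''|\le Cd$. Hence $|W_x|\le Cb$ and $\mathbb E|W_x|\le Cd$.

Because $g_x$ vanishes at the samples and $T$ is linear,
$$d^2=\mathbb E\big[W_x\,(z-Tz)(x)\big].\tag{18}$$
Thus $\mathbb E|z-Tz|(x)\ge cd^2/b$. Choose $b=C/\sqrt k$, so that $z\in\mathcal S(k,\alpha,1)$, and integrate over $\mathcal A$. This proves the first claim.

For the second, take $b=1$, so that distinct creases are at least distance one apart. By (18) and $\mathbb E|W_x|\le Cd$, some realization has $|z-Tz|(x)\ge cd$. ∎

## Appendix H. Proof of Proposition 10

Choose coordinates whose $s$-axis has angle $-\pi/(4K)$, and put $\beta=\tan(\pi/(4K))$. Every $v\in V_K$ then satisfies $|v_t|\ge\beta|v_s|$.

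Let $w=\frac1{100}\sqrt{\beta/m}$. Pack a rotated square of side $1/4$ inside $\Omega_c$ with rows of boxes of size $(2w/\beta)\times2w$. There are at least $2m$ boxes, with at least $\beta/(16w)$ in each row. In some row, at least half of the boxes have no sample in their interior. Make its center line $t=0$, and put $z^\diamond=|t|$.

In each empty box of this row, measure $s$ from the center of the box and set
$$z=\max(|t|,q),\qquad q=\frac w4+\frac{t^2-\beta^2s^2}{2w}.$$
Elsewhere put $z=z^\diamond$. The pieces fit together, because
$$q-|t|=\frac{(w-|t|)^2-\beta^2s^2}{2w}-\frac w4\tag{19}$$
is negative on the boundary of the box.

The Hessian of $z$ consists of convex creases and the density $\operatorname{diag}(-\beta^2,1)/w$ on $\{q>|t|\}$. All of these have $\nu=0$. By (2), both $z$ and $z^\diamond$ minimize $E$ among profiles with the same values near $\partial\Omega$.

Each modification has height $w/4$ and volume at least $cw^3/\beta$. The total volume is at least $cw^2\ge c/(Km)$, which proves item 3.

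For $K=1$, the $t$-axis points along $(1,1)$ and $\beta=1$. By (19), the normal to each new crease is within $\pi/4$ of this axis. In the original coordinates, all entries of $\nabla^2z$ are therefore nonnegative. On both profiles the `L1diag` integrand equals its lower bound $z_{11}+z_{22}+z_{12}$. The integral of this lower bound is unchanged by compactly supported modifications, so both are minimizers. ∎

## Appendix I. Proof of Proposition 11

In this proof constants may depend on $\phi$, and $E(z)=\int\phi(\nabla^2z)$. For unit vectors $n$, we have $c\le\phi(nn^{\mathsf T})\le C$.

*A cone that is not a minimizer.* Place the origin at the center of $\Omega$, and draw $2N$ rays at angles that are multiples of $\omega=\pi/N$. Let $z^\diamond$ vanish at the origin and be linear between consecutive rays. Its slopes along the rays alternate between $1$ and $1+\omega$. Then $z^\diamond(x)\ge|x|$, and $|\nabla z^\diamond|\le C$ uniformly in large $N$.

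Put $\hat z=\max(z^\diamond,1/4)$. On each of the $N$ rays of slope one, this removes a crease of length $1/4$ and slope jump
$$\frac{2(1+\omega)-2\cos\omega}{\sin\omega}\ge2.$$
It adds one closed crease whose length and slope jump are bounded independently of $N$. Fix $N$ so large that the truncation lowers the objective by some $\gamma_0>0$.

*Near-minimizers stay away from the cone.* Let $B=B(0,1)$. We claim that there is $c>0$ with the following property. If no compactly supported modification in $B$ lowers $E(z)$ by more than $c$, then $\int_B|z-z^\diamond|\ge c$.

Suppose otherwise. Then there are $z_n$ with optimality gaps tending to zero and with $u_n=z_n-z^\diamond\to0$ in $L^1(B)$. Take a smooth cutoff $0\le\zeta\le1$, compactly supported in $B$ and equal to one on $B(0,\frac12)$. Comparison with $(1-\zeta^2)z_n+\zeta^2\hat z$ gives
$$\int\zeta^2\phi(\nabla^2z_n)\le\int\zeta^2\phi(\nabla^2z^\diamond)-\gamma_0+C\int\zeta|\nabla u_n|+o(1).\tag{20}$$

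On a square of side $\ell$, the one-dimensional interpolation inequality gives
$$\int|\partial_ju|\le C\ell\int|\partial_j^2u|+C\ell^{-1}\int|u|.$$
For small $\eta>0$, partition $\{\zeta>0\}$ into the maximal dyadic squares $Q$ of side at most $\eta\inf_Q\zeta$. On each of them, $\zeta$ varies by a factor of at most two, and the side is comparable to $\eta\zeta$. Multiplying the inequality by $\zeta$ and summing gives
$$\int\zeta|\nabla u_n|\le C\eta\int\zeta^2\phi(\nabla^2u_n)+C\eta^{-1}\int_B|u_n|.$$

Insert this into (20), and let $\eta\to0$ slowly as $n\to\infty$. After absorbing the term containing $\nabla^2z_n$, we obtain
$$\limsup_n\int\zeta^2\phi(\nabla^2z_n)\le\int\zeta^2\phi(\nabla^2z^\diamond)-\gamma_0.$$
This contradicts lower semicontinuity and proves the claim.

*Rescaling.* Let $R=1/(3\sqrt m)$. The disc $B(0,R)$ contains no sample with probability at least $1-\pi/9>1/2$. In that event, every modification of $z^\star$ inside the disc is feasible.

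The rescaling $z\mapsto z(R\,\cdot)/R$ fixes $z^\diamond$ and divides the objective by $R$. The claim therefore applies whenever $\tau\le cR$. It gives
$$\int_{B(0,R)}|z^\star-z^\diamond|\ge cR^3\ge c_\phi m^{-3/2}.\qquad∎$$
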